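# Global solution of the penalized trust-region subproblem for density matrices from a single trace identity

Claude

*Autonomous unpublished manuscript*

A short proof is given of the theorem of Francisco, Martínez and Martínez on the penalized trust-region subproblem of self-consistent field calculations. For real symmetric data and a positive definite overlap matrix, the theorem states that the lowest eigenvectors of the level-shifted matrix give a global minimizer among idempotent density matrices of fixed rank. The proof consists of one trace identity, used twice. From left to right, the identity turns the quadratic model into an affine function. From right to left, it turns that function into a constant plus a sum of squares that vanishes at the trial point. The only result quoted is the spectral theorem. No relaxation, trace minimization principle or bound on occupation numbers is needed. The argument gives the optimal value, holds for every real shift and requires no spectral gap. The resulting sum of squares is known for the standard eigenvalue problem, so the contribution lies in the derivation.

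**KEY WORDS:** density matrix, level shifting, trust-region algorithms, Levenberg–Marquardt, Ky Fan principle, sum of squares

## 1. Introduction

Many algorithms for self-consistent field (SCF) calculations obtain a new density matrix by minimizing a model of the energy. Idempotency makes the feasible set non-convex, so the Lagrange conditions alone do not identify the global minimizer of the model.

Level shifting was introduced by Saunders and Hillier [1] to stabilize the fixed-point iteration, and was analyzed by Cancès and Le Bris [2]. Thøgersen et al. [3,4] derived the shifted equations from the Lagrange conditions of a trust-region subproblem. Francisco, Martínez and Martínez, continuing their work in [5], proved that these equations give a *global* minimizer of the penalized subproblem and computed its value [6, theorem 1]. This is the main theorem of [6]. Its proof passes through a nearest-projector problem, a relaxation and a linear program.

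A shorter proof can be assembled from two known facts. The first is that the penalty is affine on the feasible set (see [4] and [7, section 6]). The second is Fan's principle [8], which identifies the minimum of a linear function over orthogonal projectors of fixed rank. Fan's principle is itself the case of the theorem with zero shift and identity overlap, so a complete proof along these lines must include it. It is usually proved by bounding the diagonal entries of a projector [8–10] or by eigenvalue interlacing [11, section 11]. Linearization followed by the diagonal-entry argument is the simplest earlier route known to us.

In this paper we show that a separate argument for the second fact is unnecessary. The expansion that linearizes the penalty remains valid when a weight matrix is inserted, and a suitable weight makes it a certificate of global optimality. The idea behind that weight is borrowed. Writing an energy difference by means of the absolute value of a Hamiltonian and the squared difference of two projectors is familiar in relativistic Hartree–Fock theory [12,13]. Cancès and Mourad use a block version for a nearest-projector problem [14, section 6.7]. For identity overlap, formulas equivalent to our sum of squares occur in principal component analysis [15] and in the treatment of Fan's principle in [10, theorem 1.1]. What we add is the observation that the linearization and the certificate are the same computation.

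Section 2 recalls the one fact that we quote, and section 3 defines the optimization problem. The theorem is stated in section 4. In section 5 we compare its proof with the earlier ones, and section 6 contains the conclusions. Complete proofs are in appendix A.

## 2. Fundamentals of generalized eigenproblems

All matrices are real, and $1\leqslant N\leqslant K$. Let $S$ be a symmetric positive definite $K\times K$ matrix. For a vector $x$ and a symmetric matrix $X$ we write

$$|x|_S^2=x^TSx,\qquad \|X\|_S^2=\mathrm{Tr}(XSXS).$$

If $A$ is symmetric, then $S^{-1}A$ is self-adjoint for the inner product $x^TSy$. Its eigenvalues $\lambda_1\leqslant\cdots\leqslant\lambda_K$, repeated according to multiplicity, are the generalized eigenvalues of $A$.

We use the spectral theorem in the following form. *Any $S$-orthonormal eigenvectors $V_1,\ldots,V_N$ belonging to $\lambda_1,\ldots,\lambda_N$ can be completed to a basis $V_1,\ldots,V_K$ such that*

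$$AV_i=\lambda_iSV_i,\qquad V_i^TSV_j=\delta_{ij},\qquad i,j=1,\ldots,K. \tag{1}$$

The additional vectors are obtained by diagonalizing $S^{-1}A$ on the $S$-orthogonal complement of the given ones, which is an invariant subspace.

## 3. Optimization problem in SCF calculations

In closed-shell Hartree–Fock and Kohn–Sham calculations with $K$ basis functions, $2N$ electrons and overlap matrix $S$, an energy $E$ is minimized over

$$\mathcal M=\{D\in\mathbb R^{K\times K}\mid D^T=D,\ DSD=D,\ \mathrm{Tr}(DS)=N\}.$$

At an iterate $\bar D$, the method of [6] takes $W=\nabla E(\bar D)/2$ and a penalty parameter $\mu$, and forms the model

$$Q(D)=2\,\mathrm{Tr}[W(D-\bar D)]+\mu\,\mathrm{Tr}[(D-\bar D)S(D-\bar D)S].$$

The trial point is required to be a global solution of

$$\text{Minimize } Q(D)\ \text{ subject to } D\in\mathcal M. \tag{2}$$

The origin of $W$ and $\bar D$ plays no role below. In particular, $\bar D$ may lie outside $\mathcal M$.

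## 4. Quadratic subproblem

The solution of (2) is described by the next theorem, which is proved in appendix A.

**Theorem 1.** *Let $S$, $W$, $\bar D$ be real symmetric $K\times K$ matrices, with $S$ positive definite, and let $\mu\in\mathbb R$. Let the columns of $V=(V_1,\ldots,V_N)$ be $S$-orthonormal generalized eigenvectors of*

$$A=W-\mu S\bar DS$$

*belonging to its $N$ lowest generalized eigenvalues. Then $D_{\rm trial}=VV^T$ is a global solution of (2), and the optimal value is $2(\lambda_1+\cdots+\lambda_N)+c$, where*

$$c=\mu\,[N+\mathrm{Tr}(\bar DS\bar DS)]-2\,\mathrm{Tr}(W\bar D).$$

*More precisely, complete the eigenvectors as in (1). Let $\sigma$ satisfy $\lambda_i\leqslant\sigma$ for $i\leqslant N$ and $\lambda_i\geqslant\sigma$ for $i>N$; for instance, $\sigma=\lambda_N$. Then, for all $D\in\mathcal M$,*

$$Q(D)=2\sum_{i=1}^N\lambda_i+c+2\sum_{i=1}^K|\lambda_i-\sigma|\;\big|(D-D_{\rm trial})SV_i\big|_S^2. \tag{3}$$

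The first assertion is the whole of theorem 1 of [6], where it is proved for $\mu\geqslant0$. Equation (9) of that paper is printed only for $i\neq j$, but the normalization $V_i^TSV_i=1$ is intended, and is necessary for feasibility.

Formula (3) also gives the known equality case [10] and the known quadratic growth estimate (compare [16, lemma 4.2]).

**Corollary 1.** *Under the assumptions of theorem 1, a matrix $D\in\mathcal M$ solves (2) if and only if $(D-D_{\rm trial})SV_i=0$ whenever $\lambda_i\neq\lambda_N$. If $N<K$, then*

$$Q(D)-Q(D_{\rm trial})\geqslant(\lambda_{N+1}-\lambda_N)\,\|D-D_{\rm trial}\|_S^2\quad\text{for all }D\in\mathcal M. \tag{4}$$

*In particular, the solution is unique when $\lambda_N<\lambda_{N+1}$.*

## 5. Comparison with earlier proofs

### 5.1. The original proof

In [6], the case $\mu=0$ is referred to [5]. For $\mu>0$, the variable is transformed by $S^{1/2}$ and the objective is divided by $\mu$, which leads to a nearest-projector problem. A second change of variables makes the target diagonal. The off-diagonal idempotency equations are dropped, and the resulting problem is relaxed to a linear program. Its solution is transported back, and the optimal value is found by a further calculation. Of these steps, appendix A keeps only the diagonalization.

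### 5.2. Linearization followed by Fan's principle

This route first expands the penalty to obtain $Q(D)=2\,\mathrm{Tr}(AD)+c$ on $\mathcal M$. It then introduces the occupation numbers $n_i=V_i^TSDSV_i$ and proceeds as follows.

1. Establish $\mathrm{Tr}(AD)=\sum_i\lambda_in_i$ and $\sum_in_i=N$.
2. Prove the bounds $n_i\geqslant0$ and $n_i\leqslant1$.
3. Subtract a threshold from the eigenvalues, and estimate the occupied terms with the upper bound and the virtual terms with the lower bound.

The block argument of [14] has the same shape, with the two diagonal blocks of $D-D_{\rm trial}$ in place of the occupation numbers.

Our proof replaces these steps by a second substitution in the expansion already made. What has to be checked is the matrix equation (A.3), and it is read off on the eigenvectors. Table 1 lists the ingredients of the three proofs.

**Table 1.** Ingredients of the proofs of theorem 1.

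| Ingredient | Proof in [6] | Linearization and Fan | Appendix A |
|---|---|---|---|
| Spectral theorem | yes | yes | yes |
| Expansion of a squared distance | yes | yes | yes, with a weight |
| Separate treatment of $\mu=0$ | yes | no | no |
| Relaxed optimization problems | yes | no | no |
| Bounds on occupation numbers | yes | yes | no |
| Estimate of a weighted sum from those bounds | yes | yes | no |

The saving with respect to [6] is several pages. With respect to the second route, which is already short, the saving is in the number of distinct arguments and the length is comparable. The two routes lead to the same remainder, since the squared norm in (3) equals $1-n_i$ for $i\leqslant N$ and $n_i$ for $i>N$. We therefore claim a simpler derivation, and no new inequality.

## 6. Conclusions and perspectives

On the set of idempotent density matrices, every weighted squared distance of the form (A.1) is an affine function. The penalty centered at $\bar D$ is one such distance. The whole model is, up to a constant, another one, centered at $D_{\rm trial}$ and with a positive semidefinite weight. This accounts at once for the global minimizer, the optimal value and the degenerate cases.

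We have dealt only with the subproblem. The convergence of the outer iteration, which [6] deduces from earlier trust-region theory, is a separate matter. Since (3) gives the exact model error of any feasible point, it may be useful for studying variants in which the eigenproblem is solved inexactly.

## Appendix A

### A.1. Proof of theorem 1

Write $P=D_{\rm trial}=VV^T$. By (1), $PSP=P$ and $\mathrm{Tr}(PS)=N$, so $P\in\mathcal M$. Also, $\mathrm{Tr}(AP)=\mathrm{Tr}(V^TAV)=\lambda_1+\cdots+\lambda_N$.

Let $D\in\mathcal M$, and let $G$ and $X$ be symmetric. Since $DSD=D$, and $\mathrm{Tr}(GDSX)=\mathrm{Tr}(GXSD)$ by transposition, multiplying out gives

$$\mathrm{Tr}[G(D-X)S(D-X)]=\mathrm{Tr}[G(I-2XS)D]+\mathrm{Tr}(GXSX). \tag{A.1}$$

First take $X=\bar D$ and $G=S$. The left side of (A.1) is the penalty, and $\mathrm{Tr}(SD)=N$. Hence

$$Q(D)=2\,\mathrm{Tr}(AD)+c. \tag{A.2}$$

Next take $X=P$ and $G=\sum_{i=1}^K|\lambda_i-\sigma|\,SV_iV_i^TS$. By (1), $GV_j=|\lambda_j-\sigma|SV_j$, while $I-2PS$ changes the sign of $V_j$ for $j\leqslant N$ and fixes $V_j$ for $j>N$. Therefore

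$$G(I-2PS)=A-\sigma S, \tag{A.3}$$

because both sides send each $V_j$ to $(\lambda_j-\sigma)SV_j$. The right side of (A.1) is thus $\mathrm{Tr}(AD)$ plus a constant independent of $D\in\mathcal M$. The left side vanishes at $D=P$, so this constant is $-\mathrm{Tr}(AP)$. Writing out the left side, we get

$$\sum_{i=1}^K|\lambda_i-\sigma|\;\big|(D-P)SV_i\big|_S^2=\mathrm{Tr}(AD)-\sum_{i=1}^N\lambda_i.$$

Together with (A.2), this is (3). The sum of squares is non-negative and vanishes at $D=P$, which proves the theorem. □

### A.2. Proof of corollary 1

Take $\sigma=\lambda_N$ in (3). A feasible $D$ is optimal exactly when each square with a positive coefficient vanishes. This is the first assertion.

If $N<K$, take $\sigma=(\lambda_N+\lambda_{N+1})/2$, so that $2|\lambda_i-\sigma|\geqslant\lambda_{N+1}-\lambda_N$ for all $i$. By (1), $\sum_{i=1}^KSV_iV_i^TS=S$, since both sides agree on every $V_j$. Hence

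$$\sum_{i=1}^K\big|(D-P)SV_i\big|_S^2=\|D-P\|_S^2,$$

and (4) follows from (3). □
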